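# Probability flow inference at finite sample size: nonlinear dynamics and a sharp sampling threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability flow inference (PFI) fits a force field to independent snapshots by minimizing a Wasserstein loss. Maddu, Chardès and Shelley showed that, for Ornstein–Uhlenbeck processes and infinitely many samples, the regularized loss has a strongly convex limit as the time step $\Delta t$ vanishes. We extend their theorem to $n$ samples per snapshot and to nonlinear diffusions on the torus, with nonparametric forces and force-dependent noise, and we prove convergence of the minimizers. For Ornstein–Uhlenbeck processes in dimension $d\ge3$, the inferred force converges to the minimizer of their limit if and only if $n\Delta t^{d/2}\to\infty$. Convergence in mean of the loss itself requires $n\Delta t^{d}\to\infty$. We also find the exact thresholds for $d=1,2$. At the threshold, for $d\ge 3$, sampling acts as an additional diffusion, which we compute. With the Sinkhorn divergence on the torus, $n\Delta t\to\infty$ suffices in every dimension.

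## I. Introduction

Sequencing a cell destroys it, so a time course of gene expression consists of unrelated samples, one for each time point. A standard model for the hidden dynamics is the Itô process
$$dx=f(x)\,dt+\sqrt2\,G(x)\,dW,\qquad D=GG^T .$$
Its marginals $p_t$ are also transported by the deterministic velocity
$$v_t=f-p_t^{-1}\nabla\cdot(Dp_t).$$
Probability flow inference, due to Maddu, Chardès and Shelley [1], moves each snapshot along a candidate for this velocity and penalizes the Wasserstein distance to the next snapshot.

The main theorem of [1] treats Ornstein–Uhlenbeck (OU) processes with Gaussian marginals and linear candidate forces. It replaces the snapshots by the exact marginals and lets $\Delta t\to0$. The rescaled loss then converges pointwise to a quadratic function, which is strongly convex once regularized. The proof uses the closed formula for the distance between Gaussians. So does the finite-sample correction in [1], which concerns fitted Gaussians with $\sqrt n\,\Delta t$ fixed. A sequel [2] adds growth, again with a Gaussian analysis.

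Much has since been learned about whether exact marginals determine the dynamics. There are results for linear equations [3], for gradient flows [4], and for nonlinear equations with generic initial law [5]. Nguyen and Malysheva [6] describe the invisible forces and give finite-sample bounds for a moment estimator. These works do not determine what one obtains by minimizing a transport loss between empirical snapshots, and [5] lists robustness under that procedure as open.

The difficulty is one of scale. For $d\ge3$, two samples of the same law lie at distance about $n^{-1/d}$, while a force moves a snapshot by only about $\Delta t$. This suggests that $n\gg\Delta t^{-d}$ samples are needed. We show that this is correct for the value of the loss, but that the minimizer needs only $n\gg\Delta t^{-d/2}$. We expand the loss for all joint limits of $n$ and $\Delta t$, uniformly over infinite-dimensional model classes. The expansion contains the theorem of [1] and determines exactly when its minimizer describes the inferred force.

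Several ingredients come from earlier work. The linearization of the Wasserstein distance by projection onto gradients is classical [7]. Identity (A3) below is a form of the device behind the stability bounds of Manole et al. [8]. That empirical Wasserstein losses have biased gradients was observed in [9].

We also need the leading constant of random bipartite matching, studied in [10, 11]. Xu [12] obtained its dependence on the density for compact supports and $d\ge5$; see also [13] on boundary conditions. Appendix B proves the periodic and Gaussian version that we use, only as a tool. It corrects mass imbalances in $H^{-1}$, as in [11, 14]. For the Sinkhorn divergence we use the positivity argument of [15] and the implicit-function approach of [16]. The Hessian of that divergence is studied in [17].

## Methodology

### Problem statement

Write $h=\Delta t$, $K=\lfloor T/h\rfloor$ and $t_k=kh$. An *$n$-sample* of a law is the empirical measure of $n$ independent draws from it. The data are independent $n$-samples $\mu_0,\dots,\mu_K$ of $p_{t_0},\dots,p_{t_K}$. Limits are taken along arbitrary sequences with $n\to\infty$ and $h\to0$. We consider two settings.

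**(OU)** This is the setting of [1]. The state space is $\mathbb R^d$, $f(x)=\Omega x$, $D$ is constant, and $p_t=\mathcal N(m_t,\Sigma_t)$ with $\Sigma_0\succ0$. The candidate class $\mathcal F$ consists of all forces $\hat f(x)=\hat\Omega x$, with the Frobenius norm. The assumed diffusion $\hat D$ is a fixed symmetric matrix.

**(N)** The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The functions $f$, $D\succ0$ and $p_0>0$ are smooth and otherwise arbitrary, so $p_t(x)$ is smooth and positive. The class $\mathcal F$ is any nonempty convex set of forces that is bounded in $W^{d+3,\infty}$ and closed in $C^1$. It carries the $H^1$ norm. The assumed diffusion may depend on the force:
$$\hat D(x)=D_0(x)+\sum_j\hat f_j(x)A_j .$$
Here $D_0$ is smooth and symmetric, and the $A_j$ are constant symmetric matrices. This includes the term $\frac12\mathrm{diag}(\hat f)$ of chemical Langevin noise.

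In neither setting does the noise model have to be correct.

### The PFI loss

A candidate force differs from the truth through the residual velocity
$$u[\hat f]_t=\hat f-p_t^{-1}\nabla\cdot(\hat Dp_t)-v_t .$$
As in the theorem of [1], we use the exact score and one Euler step per interval. The PFI loss divided by $\Delta t$ is
$$\mathcal L_{h,n}(\hat f)=\mathcal D_{h,n}(u[\hat f])+\lambda h\sum_{k=1}^K\int\|\nabla\hat f\|_F^2\,d\mu_k ,$$
where
$$\mathcal D_{h,n}(u)=\frac1h\sum_{k=1}^KW_2^2\Big(\big(\mathrm{id}+h(v+u)_{t_{k-1}}\big)_\#\mu_{k-1},\ \mu_k\Big).$$

We study $\mathcal D_{h,n}$ on a normed space $(\mathcal U,\|\cdot\|)$ of time-dependent fields. In (N), $\mathcal U=W^{d+2,\infty}((0,T)\times\mathbb T^d;\mathbb R^d)$. In (OU), $\mathcal U$ consists of the fields $u_t(x)=B_t(x-m_t)+b_t$, with the $W^{1,\infty}(0,T)$ norm of $(B,b)$.

Each $u\in\mathcal U$ has a weighted Helmholtz decomposition
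$$u_t=\nabla\varphi_t+w_t,\qquad\nabla\cdot(p_tw_t)=0 .$$
In (OU) it is explicit:
$$\nabla\varphi_t=M_t(x-m_t)+b_t,\qquad M_t=M_t^T,\qquad M_t\Sigma_t+\Sigma_tM_t=B_t\Sigma_t+\Sigma_tB_t^T.\tag{1}$$

### The joint limit in sample size and time step

*Continuous-time loss function.* Define
$$\mathcal D(u)=\int_0^T\!\!\int|\nabla\varphi_t|^2p_t\,dx\,dt,\qquad \mathcal L(\hat f)=\mathcal D(u[\hat f])+\lambda\int_0^T\!\!\int\|\nabla\hat f\|_F^2\,p_t\,dx\,dt .$$
Let $\rho_n$ be the mean of $W_2^2$ between two independent $n$-samples of $p_0$. The controlling parameter is
$$\kappa=\rho_n/h .$$
For $d\ge3$, Lemma 3 gives $\rho_n\sim c_d\,n^{-2/d}\int p_0^{1-2/d}$, where $c_d\in(0,\infty)$ depends only on $d$. For these dimensions we define
$$\mathcal B(u)=\frac{c_d}{d}\int_0^T\!\!\int p_t^{1-2/d}\,\Delta\varphi_t\,dx\,dt ,$$
where $\Delta\varphi_t$ is the Laplacian. We write $\mathcal B(\hat f)$ for $\mathcal B(u[\hat f])$.

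**Theorem 1.** *Assume (OU) or (N), fix $R\ge1$, and set $\mathcal E(u)=\mathcal D_{h,n}(u)-\mathcal D_{h,n}(0)-\mathcal D(u)$.*

*(a) In every dimension, for all $n$ and all sufficiently small $h$,*
$$\mathbb E\sup_{\|u\|\le R}|\mathcal E(u)|\le C_R\big(\sqrt\kappa+\kappa+\sqrt h\big).$$

*(b) If $d\ge3$, then for any relative speed of $n\to\infty$ and $h\to0$,*
$$\mathbb E\sup_{\|u\|\le R}\Big|\mathcal E(u)-\frac{n^{-2/d}}{h}\,\mathcal B(u)\Big|=o(1+\kappa).$$

*(c) For each $\hat f\in\mathcal F$, $\mathbb E|\mathcal L_{h,n}(\hat f)-\mathcal L(\hat f)|\to0$ if and only if $\rho_n/h^2\to0$.*

The term $\mathcal D_{h,n}(0)$ may diverge. It does not depend on the candidate, so it has no effect on the inference.

*The inferred force.* Let $\hat f_{h,n}$ be any measurable choice of global minimizer of $\mathcal L_{h,n}$ on $\mathcal F$. This loss need not be convex.

**Theorem 2.** *Let $\lambda>0$, and assume (OU) or (N). In (N), suppose that no nonzero $c\in\mathbb R^d$ satisfies $c\cdot\nabla p_t\equiv0$ for all $t$.*

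*(a) The loss $\mathcal L$ is strongly convex and has a unique minimizer $f^\star$ in $\mathcal F$. For $d\ge3$ and $\tau\ge0$, the same holds for $\mathcal L+\tau\mathcal B$, with minimizer $f^\star_\tau$.*

*(b) If $\rho_n/h\to0$, then $\hat f_{h,n}\to f^\star$ in probability. If $d\ge3$ and $n^{-2/d}/h\to\tau<\infty$, then $\hat f_{h,n}\to f^\star_\tau$ in probability.*

*(c) In (OU), in every dimension, $\hat f_{h,n}\to f^\star$ in probability only if $\rho_n/h\to0$. The same holds in (N) for $d\ge3$, provided some $g$ satisfies $f^\star\pm g\in\mathcal F$ and $\mathcal B(f^\star+g)\ne\mathcal B(f^\star)$.*

The last proviso holds, for example, when the $A_j$ vanish, $\mathcal F$ is a sufficiently large ball of $W^{d+3,\infty}$, and $\int_0^Tp_t^{1-2/d}dt$ is not constant in space. This is checked in Appendix A.4.

*Sampling as a diffusion.* Replacing $\hat D$ by $\hat D+\delta_t(x)I$ subtracts $z_t=p_t^{-1}\nabla(\delta_tp_t)$ from the residual. Integration by parts gives
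$$\mathcal D(u-z)=\mathcal D(u)+2\int_0^T\!\!\int\delta_t\,p_t\,\Delta\varphi_t\,dx\,dt+\mathcal D(z).$$
Hence, in (N), $\mathcal L+\tau\mathcal B$ equals, up to a constant, the loss $\mathcal L$ with the additional diffusivity
$$\delta_t(x)=\frac{\tau c_d}{2d}\,p_t(x)^{-2/d}.\tag{2}$$
In (OU), $\Delta\varphi_t$ is constant in space, so (2) can be replaced by its average under $p_t$:
$$\delta_t=\frac{\pi\tau c_d}{d}\Big(1-\frac2d\Big)^{-d/2}(\det\Sigma_t)^{1/d}.\tag{3}$$
In both cases $z\in\mathcal U$. If PFI is run with $\hat D-\delta_tI$, its limit at the threshold is therefore $\mathcal L$ plus a constant. The proof of Theorem 2(b) then gives convergence to $f^\star$.

*Sinkhorn divergence.* In (N), fix $\epsilon>0$ and let $\chi(x)=\sum_{j\in\mathbb Z^d}e^{-|x+j|^2/\epsilon}$. Let $\mathrm{OT}_\epsilon(\mu,\nu)$ be the minimum, over couplings $\gamma$, of
$$-\epsilon\int\log\chi(x-y)\,d\gamma+\epsilon\,\mathrm{KL}(\gamma\,|\,\mu\otimes\nu).$$
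The periodic quadratic Sinkhorn divergence is
$$\mathcal S_\epsilon(\mu,\nu)=\mathrm{OT}_\epsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\epsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\epsilon(\nu,\nu).$$

**Theorem 3.** *In (N), define $\mathcal D^\epsilon_{h,n}$ by replacing $W_2^2$ with $\mathcal S_\epsilon$. There is a nonnegative quadratic form $\mathcal D^\epsilon$ on $\mathcal U$, with the same zeros as $\mathcal D$, such that*
$$\mathbb E\sup_{\|u\|\le R}\big|\mathcal D^\epsilon_{h,n}(u)-\mathcal D^\epsilon_{h,n}(0)-\mathcal D^\epsilon(u)\big|\le C_{R,\epsilon}\Big(h+\frac1{nh}\Big).$$
*Under the standing hypotheses of Theorem 2, the corresponding regularized limit is strongly convex. The empirical minimizers converge in probability to its minimizer whenever $nh\to\infty$.*

### Analytical case study: the Ornstein–Uhlenbeck process

In (OU), the residual has $b_t=(\hat\Omega-\Omega)m_t$ and $B_t=\hat\Omega-\Omega+(\hat D-D)\Sigma_t^{-1}$. The right side of the Lyapunov equation in (1) is
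$$E_t=(\hat\Omega-\Omega)\Sigma_t+\Sigma_t(\hat\Omega-\Omega)^T+2(\hat D-D).$$
Solving (1) in an eigenbasis of $\Sigma_t$, with eigenvalues $\sigma_{i,t}^2$, gives
$$\mathcal L=\int_0^T\Big(|(\hat\Omega-\Omega)m_t|^2+\sum_{i,j}\frac{\sigma_{i,t}^2\,(E_t)_{ij}^2}{(\sigma_{i,t}^2+\sigma_{j,t}^2)^2}\Big)dt+\lambda T\|\hat\Omega\|_F^2 .$$
This is the limit found in [1]. Theorems 1 and 2, with the rates (M1) below, give its exact range of validity. Each entry of the table is necessary and sufficient.

| Dimension | The loss converges in mean to $\mathcal L$ | The minimizer converges to $f^\star$ |
|---|---|---|
| $d=1$ | $n\Delta t^2/\log\log n\to\infty$ | $n\Delta t/\log\log n\to\infty$ |
| $d=2$ | $n\Delta t^2/(\log n)^2\to\infty$ | $n\Delta t/(\log n)^2\to\infty$ |
| $d\ge3$ | $n\Delta t^{d}\to\infty$ | $n\Delta t^{d/2}\to\infty$ |

As an example at the threshold, take $d\ge3$, $\Omega=-aI$, $\hat D=D=a\sigma^2I$ and $p_0=\mathcal N(0,\sigma^2I)$. If $n^{-2/d}/\Delta t\to\tau$, then (3) shows that the inferred matrix converges to
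$$-\frac{\sigma^2}{\sigma^2+\lambda}\Big(a+\frac{\pi\tau c_d}{d}\big(1-\tfrac2d\big)^{-d/2}\Big)I .$$
Sampling thus increases the inferred relaxation rate.

## Discussion

The continuous-time description of PFI does not depend on Gaussian formulas. It remains valid when the displacement in one step is far smaller than the distance between neighboring sample points. For $d\ge3$ it changes when $\Delta t$ becomes comparable to the square of that distance. The change is an added diffusion, so a procedure that also fits the noise would confound sampling with intrinsic noise.

Theorem 1 is uniform in the residual velocity. It therefore also applies to a score estimated from the same data, provided the resulting residuals stay in a fixed ball of $\mathcal U$.

It covers an unknown diffusion as well. In (N), let $(\hat f,\hat D)$ range over a $C^1$-closed, $W^{d+3,\infty}$-bounded set containing the truth, and take $\lambda=0$ and $\kappa\to0$. By Theorem 1(a) and compactness, the minimizers approach the zero set of $\mathcal D$ in probability. That set consists of the pairs whose Fokker–Planck equation is solved by $p_t$. PFI thus recovers both coefficients whenever the marginals identify them within the class. This answers a periodic, known-score version of the question in [5].

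The results have limits. The nonlinear theory assumes a periodic state space and a bounded smooth class. For the Sinkhorn divergence we prove sufficiency only. The thresholds describe the PFI loss between consecutive snapshots and are not lower bounds for other estimators.

## II. Materials and Methods

Besides Schauder estimates and the Gaussian concentration and Poincaré inequalities, the proofs use the following known results.

**(M1) Gaussian matching** [18–20]. For an $n$-sample $\alpha$ of a nondegenerate Gaussian $p$, $\mathbb EW_2^2(\alpha,p)$ has exact order $\log\log n/n$ for $d=1$, $(\log n)^2/n$ for $d=2$, and $n^{-2/d}$ for $d\ge3$. For any law, the two-sample mean lies between one and four times the one-sample mean, by convexity and the triangle inequality.

**(M2) Contraction** [21]. The standard Gaussian conditioned on a convex set of positive measure is a 1-Lipschitz image of the standard Gaussian.

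**(M3) Benamou–Brenier bound** [7]. If densities $\xi,\xi'$ of equal mass are both at least a positive function $a$, and $\xi-\xi'=\nabla\cdot j$, then $W_2^2(\xi,\xi')\le\int|j|^2/a$.

**(M4) Chaining** [22, §§2.2, 2.3, 2.7]. For a separable process with sub-Gaussian increments, the mean of its largest increment over distance $\delta$ is at most $C\int_0^\delta\sqrt{\log N(r)}\,dr$, where $N$ denotes packing numbers. The unit ball of $W^{m,\infty}$ on a $q$-dimensional box satisfies $\log N(r)\le Cr^{-q/m}$ in the uniform norm.

**(M5) Poisson Poincaré inequality** [23]. Suppose that adding a point changes a square-integrable Poisson functional by at most $b$, and only when the point lies in a fixed set of intensity measure $V$. Then its variance is at most $b^2V$.

**(M6) Entropic duality** [15]. Write $\langle\xi,\xi'\rangle_\chi=\int\chi*\xi\,d\xi'$ and $\mathsf T_\mu a=-\epsilon\log\big(\chi*(e^{a/\epsilon}\mu)\big)$. Then
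$$\mathrm{OT}_\epsilon(\mu,\nu)=\max_{a,b}\Big\{\int a\,d\mu+\int b\,d\nu-\epsilon\big(\langle e^{a/\epsilon}\mu,e^{b/\epsilon}\nu\rangle_\chi-1\big)\Big\}.$$
The maximum is attained at the solution of $b=\mathsf T_\mu a$, $a=\mathsf T_\nu b$. This solution is unique up to $(a+c,b-c)$ with $c$ constant.

## Appendix A: Analytical results for the PFI loss

### A.1 Notation and preliminaries

Constants never depend on $n$, $h$ or $t$. They depend on $R$ only where $R$ is declared fixed. Put $\langle x\rangle=1+|x|$ on $\mathbb R^d$ and $\langle x\rangle=1$ on the torus, and let $|u|_*=\sup_{t,x}|u_t(x)|/\langle x\rangle$.

Let $\|u\|\le R$ with $R\ge1$. The fields $u$, $\nabla\varphi$ and $w$ are bounded by $CR\langle x\rangle$, are $CR$-Lipschitz in $x$, and are $CR\langle x\rangle$-Lipschitz in $t$. In (OU) this follows from (1). In (N), apply Schauder estimates to $\nabla\cdot(p_t\nabla\varphi_t)=\nabla\cdot(p_tu_t)$ and to its difference quotients in $t$. They give
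$$\|\nabla\varphi_t\|_{C^{2,1/2}}\le CR,\qquad\|\nabla\varphi_t-\nabla\varphi_{t'}\|_{C^1}\le CR|t-t'| .$$
The field $v$ satisfies the same bounds as $u$ with $R=1$. Its flow is bi-Lipschitz and carries $p_t$ to $p_{t'}$. Consequently the two-sample mean cost $\rho_n(t)$ of $p_t$ satisfies $c\rho_n\le\rho_n(t)\le C\rho_n$.

Every $p_t$ is a $C$-Lipschitz image of the standard Gaussian. For a positive $C^1$ density on the torus, one obtains such a map by applying the Gaussian distribution function in each coordinate and then the Knothe–Rosenblatt map on the unit cube. In particular, $\rho_n\to0$ by (M1).

Let $\alpha,\beta$ be independent $n$-samples of $p_t$, and let $\Psi$ be $C$-Lipschitz. Then $W_2(\Psi_\#\alpha,\beta)$ is a $Cn^{-1/2}$-Lipschitz function of a standard Gaussian vector. Also $\rho_n\ge c/n$, as one sees by testing $\alpha-\beta$ against a nonconstant Lipschitz function. Gaussian concentration therefore gives
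$$\big\|W_2(\Psi_\#\alpha,\beta)-\mathbb EW_2(\Psi_\#\alpha,\beta)\big\|_{L^4}\le Cn^{-1/2},\qquad\|W_2(\alpha,\beta)\|_{L^4}\le C\sqrt{\rho_n}.\tag{A1}$$

The variable $\omega=(\int\langle x\rangle^2d\alpha)^{1/2}$ has bounded moments of every order. Suppose that $|\Psi-\Psi'|\le a\langle x\rangle$ and that both maps are within $b\langle x\rangle$ of the identity. The triangle inequality gives
$$\big|W_2^2(\Psi_\#\alpha,\beta)-W_2^2(\Psi'_\#\alpha,\beta)\big|\le2a\,\omega\,\big(W_2(\alpha,\beta)+b\,\omega\big).\tag{A2}$$

A *matching* of $\alpha$ to $\beta$ is a measure $\pi=\frac1n\sum_i\delta_{(x_i,e_i)}$. Here the $x_i$ are the atoms of $\alpha$, the $e_i$ lie in $\mathbb R^d$, and the $x_i+e_i$ enumerate the atoms of $\beta$, modulo $\mathbb Z^d$ on the torus. For every vector field $b$,
$$W_2^2((\mathrm{id}+b)_\#\alpha,\beta)=\min_\pi\int|e-b(x)|^2d\pi .$$
Finally, put
$$q_\varphi(x,e)=2\big(\varphi(x+e)-\varphi(x)-e\cdot\nabla\varphi(x)\big)=2\int_0^1(1-r)\,e^T\nabla^2\varphi(x+re)\,e\,dr .$$

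### A.2 The mean of one step

**Lemma 1.** *Let $\alpha,\beta$ be independent $n$-samples of $p_t$. Let $\|u\|\le R$ and $|s|R\le c_0$, where $c_0$ is a small constant. Define*
$$F(s)=W_2^2((\mathrm{id}+su_t)_\#\alpha,\beta),\qquad\mathcal T(s)=\min_\pi\int\big(|e|^2+s\,q_{\varphi_t}\big)d\pi .$$
*Then $\mathcal T(0)=F(0)$, $|\mathcal T(s)-\mathcal T(0)|\le C|s|R\,F(0)$, and*
$$\mathbb EF(s)=s^2\int|\nabla\varphi_t|^2p_t+\mathbb E\mathcal T(s)+O\big(s^2R^2(\sqrt{\rho_n}+|s|R)\big).$$

*Proof.* The claims about $\mathcal T$ follow from $|q_{\varphi_t}|\le CR|e|^2$.

Drop the subscript $t$. Let $S$ be the time-$s$ flow of the frozen field $w$. The maps $\mathrm{id}+su$ and $(\mathrm{id}+s\nabla\varphi)\circ S$ differ by at most $Cs^2R^2\langle x\rangle$. By (A2), replacing the first by the second changes $\mathbb EF(s)$ by at most the stated error.

Since $\nabla\cdot(pw)=0$, the map $S$ preserves $p$. Thus $(S_\#\alpha,\beta)$ has the same law as $(\alpha,\beta)$, and $S$ can be omitted inside the expectation. Now use the identity
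$$|e-s\nabla\varphi(x)|^2=|e|^2+s\,q_\varphi(x,e)+2s\big(\varphi(x)-\varphi(x+e)\big)+s^2|\nabla\varphi(x)|^2.\tag{A3}$$
The integrals of the last two terms do not depend on the matching. Their means are $0$ and $s^2\int|\nabla\varphi|^2p$. ∎

### A.3 Proof of Theorem 1

*Reduction to samples of a common law.* Let $1\le R\le c_0/h$, and let $\Phi_k$ be the flow of $v$ from $t_{k-1}$ to $t_k$. The measures $\alpha_k=(\Phi_k)_\#\mu_{k-1}$ and $\beta_k=\mu_k$ are independent $n$-samples of $p_{t_k}$. The pairs $(\alpha_k,\beta_k)$ with $k$ of a given parity are mutually independent. Define
$$Z_k(u)=\frac{W_2^2((\mathrm{id}+hu_{t_k})_\#\alpha_k,\beta_k)-W_2^2(\alpha_k,\beta_k)}{h},\qquad Z=\sum_{k=1}^KZ_k,\qquad\bar Z=Z-\mathbb EZ .$$
The Euler map $\mathrm{id}+h(v+u)_{t_{k-1}}$ differs from $(\mathrm{id}+hu_{t_k})\circ\Phi_k$ by at most $CRh^2\langle x\rangle$. Hence (A2) gives
$$\mathbb E\sup_{\|u\|\le R}\big|\mathcal D_{h,n}(u)-\mathcal D_{h,n}(0)-Z(u)\big|\le CR(\sqrt{\rho_n}+hR).\tag{A4}$$
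The same comparison at $u=0$ gives
$$c\,\rho_n/h^2-Ch^2\le\mathbb E\mathcal D_{h,n}(0)\le C\rho_n/h^2+Ch^2.\tag{A5}$$
Write $\mathcal T_k$ for the function $\mathcal T$ built from $(\alpha_k,\beta_k)$. Lemma 1 and a Riemann sum give
$$\mathbb EZ(u)=\mathcal D(u)+\sum_{k=1}^K\mathbb E\,\frac{\mathcal T_k(h)-\mathcal T_k(0)}h+O\big(R^2(\sqrt{\rho_n}+hR)\big).\tag{A6}$$
The sum in (A6) is $O(R\kappa)$.

**Lemma 2.** *We have $\mathbb E\sup_{\|u\|\le R}|\bar Z(u)|\le CR\sqrt{\kappa+hR^2}$. If $R$ is fixed and $n\rho_n\to\infty$, the left side is $o(1+\kappa)$.*

*Proof.* By (A2), $|Z_k(u)-Z_k(u')|\le\xi_k|u-u'|_*$ on the ball of radius $R$, where
$$\xi_k=2\omega_k\big(W_2(\alpha_k,\beta_k)+ChR\,\omega_k\big).$$
By (A1), $\mathbb E\sum_k\xi_k^2\le C(\kappa+hR^2)$.

Split the sum defining $\bar Z$ by parity, and symmetrize each half with independent random signs. Given the data, Hoeffding's inequality shows that the signed sum has sub-Gaussian increments for the metric $(\sum_k\xi_k^2)^{1/2}|u-u'|_*$. In both settings the unit ball of $\mathcal U$ satisfies $\log N(r)\le C/r$ for $|\cdot|_*$. So (M4) gives
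$$\mathbb E\sup_{\substack{\|u\|,\|u'\|\le R\\|u-u'|_*\le\delta R}}|\bar Z(u)-\bar Z(u')|\le CR\sqrt\delta\,\sqrt{\kappa+hR^2}.\tag{A7}$$
Since $\bar Z(0)=0$, this proves the first claim. It also proves the second when $\kappa\to0$ or $\kappa\to\infty$.

Passing to subsequences, it remains to treat the case in which $\kappa$ has a finite positive limit. Then $\rho_n\asymp h$ and $nh\to\infty$. By (A7) and a finite net, it suffices to show that $\operatorname{Var}Z(u)\to0$ for each fixed $u$.

Fix $k$, and let $F$ be as in Lemma 1. The function $\tilde F(s)=F(s)-s^2\int|u_{t_k}|^2d\alpha_k$ is a minimum of affine functions of $s$, so it is concave. Fix $\delta\in(0,1)$ and take $s=\delta\sqrt h$, which eventually exceeds $h$. Concavity gives
$$\frac{|\tilde F(h)-\tilde F(0)|}{h}\le\frac{|\tilde F(s)-\tilde F(0)|+|\tilde F(-s)-\tilde F(0)|}{s}.$$
By (A1), $F(0)$ and $F(\pm s)$ have standard deviation at most $Cn^{-1/2}(\sqrt{\rho_n}+s)=o(h)$. By Lemma 1, their means differ by at most $C\delta^2h+o(h)$. Therefore
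$$\|Z_k(u)\|_{L^2}\le\frac{C\delta^2h+o(h)}{\delta\sqrt h}+Ch=(C\delta+o(1))\sqrt h ,$$
uniformly in $k$. Independence within each parity gives $\limsup\operatorname{Var}Z(u)\le C\delta^2$. Let $\delta\to0$. ∎

*Part (a).* Combining (A4), (A6) and Lemma 2 gives, for $1\le R\le c_0/h$,
$$\mathbb E\sup_{\|u\|\le R}|\mathcal E(u)|\le CR(\sqrt\kappa+\kappa)+CR^2\big(\sqrt h+\sqrt{\rho_n}+hR\big).\tag{A8}$$
Since $\rho_n=h\kappa$, this proves (a).

*Part (b).* Fix $R$. By Lemma 3, $\kappa\asymp n^{-2/d}/h$ and $n\rho_n\to\infty$. In view of (A4), (A6) and Lemma 2, it suffices to show that
$$n^{2/d}\,\mathbb E\,\frac{\mathcal T(h)-\mathcal T(0)}h-\frac{c_d}d\int p_t^{1-2/d}\Delta\varphi_t\longrightarrow0\tag{A9}$$
uniformly in $t$ and $\|u\|\le R$. Summing (A9) over the times $t_k$ then produces a Riemann sum for $\mathcal B(u)$.

Take any sequence of such pairs $(t,u)$. Along a subsequence, $t\to t_*$ and $\nabla^2\varphi_t\to\nabla^2\varphi_*$ uniformly. The limit $\varphi_*$ is $C^3$ in (N) and quadratic in (OU). Let $\pi^s$ be optimal for $\mathcal T(s)$. Then
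$$\int q_{\varphi_t}\,d\pi^h\le\frac{\mathcal T(h)-\mathcal T(0)}h\le\int q_{\varphi_t}\,d\pi^0 ,$$
and both matchings satisfy $\int|e|^2d\pi\le(1+Ch)W_2^2(\alpha,\beta)$.

Move both endpoints of each pair by the flow of $v$ from $t$ to $t_*$. The Jacobian of this flow tends uniformly to $I$, and on the torus the flow tends uniformly to the identity. So a pair $(x,e)$ becomes a pair $(x',e')$ with
$$|e'|^2=(1+o(1))|e|^2,\qquad q_{\varphi_*}(x',e')=q_{\varphi_t}(x,e)+o(1)|e|^2 ,$$
where the errors are deterministic and uniform. We obtain matchings of two independent $n$-samples of $p_{t_*}$ that are optimal up to a factor $1+o(1)$. Lemma 4 applies to both and proves (A9).

*Part (c).* In (N), the functions $\|\nabla\hat f\|_F^2$ with $\hat f\in\mathcal F$ are uniformly Lipschitz. The empirical and limiting penalties therefore differ by at most $Ch\sum_kW_2(\mu_k,p_{t_k})+Ch$, uniformly on $\mathcal F$. This has mean $O(\sqrt{\rho_n}+h)$. In (OU), the penalties differ by at most $\lambda h\|\hat\Omega\|_F^2$.

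Put $y=\rho_n/h^2$. If $y\to0$, convergence follows from (a) and (A5). Conversely, convergence in mean, together with (a) and (A5), implies $cy\le C(\sqrt{hy}+hy)+o(1)$. This forces $y\to0$. ∎

### A.4 Proof of Theorem 2

*Part (a).* The map $\hat f\mapsto u[\hat f]$ is affine; call its linear part $\dot u$. Then $\mathcal B$ is affine in $\hat f$, and the quadratic part of $\mathcal L$ is
$$\mathcal Q(g)=\mathcal D(\dot u[g])+\lambda\int_0^T\!\!\int\|\nabla g\|_F^2\,p_t .$$
In (OU), the second term is $\lambda T$ times the squared Frobenius norm, which proves strong convexity.

In (N), $\dot u[g]=g-p_t^{-1}\nabla\cdot(p_t\sum_jg_jA_j)$, so $\mathcal D(\dot u[g])\le C\|g\|_{H^1}^2$. Suppose that $\mathcal D(\dot u[c])=0$ for a constant vector $c$, and put $A=\sum_jc_jA_j$. Then $c\cdot\nabla p_t=A:\nabla^2p_t$ for all $t$. At each frequency $\zeta\in2\pi\mathbb Z^d$, the Fourier coefficient of $p_t$ is thus annihilated by $i\,c\cdot\zeta+\zeta^TA\zeta$. This factor can vanish only if $c\cdot\zeta=0$. Hence $c\cdot\nabla p_t=0$ for all $t$, and $c=0$ by hypothesis.

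It follows that $|c|^2\le C\mathcal D(\dot u[c])$ for all constant vectors $c$. For a general $g$ with mean $c$, the Poincaré inequality now gives
$$\|g\|_{H^1}^2\le C\big(|c|^2+\|\nabla g\|_{L^2}^2\big)\le C\big(\mathcal D(\dot u[g])+\|g-c\|_{H^1}^2\big)\le C\mathcal Q(g).$$
This proves strong convexity.

Integration by parts shows that $\mathcal B$ is continuous for the $H^1$ norm in (N). The limiting and empirical minima exist by compactness in $C^1$ in (N), and by coercivity in (OU).

*Part (b).* In the first case, read $\tau\mathcal B=0$ and $f^\star_\tau=f^\star$. Theorem 1 and the penalty estimates above show that
$$\mathcal L_{h,n}-\mathcal D_{h,n}(0)-(\mathcal L+\tau\mathcal B)\longrightarrow0$$
in probability. The convergence is uniform on $\mathcal F$ in (N), and uniform on bounded sets in (OU). If such a set contains $\hat f_{h,n}$ and $f_\tau^\star$, strong convexity bounds $\|\hat f_{h,n}-f^\star_\tau\|^2$ by a constant times the uniform error. This settles (N).

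In (OU) it remains to show that the minimizer $\hat\Omega_{h,n}$ is bounded in probability. Here $\kappa$ is bounded. Comparison with $\hat\Omega=0$, using (A5) and (A8), gives $\mathbb E\|\hat\Omega_{h,n}\|_F^2\le C/h$. So $\|\hat\Omega_{h,n}\|_F\le h^{-2/3}$ with probability tending to one.

On the shell $2^j\le\|\hat\Omega\|_F<2^{j+1}$, with $j\ge j_0$ and $j_0$ large, the residual has norm at most $C2^j$, and $\mathcal L(\hat\Omega)-\mathcal L(0)\ge c4^j$. A minimizer in this shell therefore forces $\sup_{\|u\|\le C2^j}|\mathcal E(u)|\ge c'4^j$. By (A8) and Markov's inequality, this has probability at most $C(2^{-j}+\sqrt h+h2^j)$. The sum over $j_0\le j\le\frac23\log_2(1/h)$ is at most $C2^{-j_0}+o(1)$, as required.

*Part (c).* Suppose that $\hat f_{h,n}\to f^\star$ in probability, while $\kappa\ge\kappa_0>0$ along a subsequence.

In (OU), replace $\hat\Omega$ by $\hat\Omega-aI$ with $a>0$. This subtracts $a|x|^2/2$ from $\varphi_t$, and hence subtracts $a|e|^2$ from $q_{\varphi_t}$. So it lowers $\mathcal T_k(h)$ by at least $ahW_2^2(\alpha_k,\beta_k)$. By (M1), $n\rho_n\to\infty$ in every dimension. Thus (A4), (A6) and Lemma 2 give, uniformly on bounded sets,
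$$\mathcal L_{h,n}(\hat\Omega-aI)-\mathcal L_{h,n}(\hat\Omega)\le\mathcal L(\hat\Omega-aI)-\mathcal L(\hat\Omega)-ca\kappa+o_P(1+\kappa).$$
At $\hat\Omega=\hat\Omega_{h,n}$, the right side equals $a^2\mathcal Q(I)-ca\kappa+o_P(1+\kappa)$, because $f^\star$ is a critical point of $\mathcal L$. For small fixed $a$, this is negative with probability tending to one. That contradicts minimality.

In (N), choose the sign of $g$ so that $b=\mathcal B(f^\star)-\mathcal B(f^\star+g)>0$. Since $f^\star\pm g\in\mathcal F$, the derivative of $\mathcal L$ at $f^\star$ along $g$ vanishes. Theorem 1(b) gives
$$\mathcal L_{h,n}(f^\star+ag)-\mathcal L_{h,n}(\hat f_{h,n})=a^2\mathcal Q(g)-ab\,n^{-2/d}/h+o_P(1+\kappa).$$
For small fixed $a>0$ this gives the same contradiction. ∎

*The example after Theorem 2.* Let $A_j=0$ for all $j$, and put $\bar p=\int_0^Tp_t\,dt$. The minimizer of $\mathcal L$ on all of $H^1$ solves
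$$\lambda\nabla\cdot(\bar p\,\nabla\hat f)=\int_0^Tp_t\nabla\varphi_t\,dt .$$
The right side has at least the Sobolev regularity of $\hat f$, so elliptic regularity makes this minimizer smooth. It is therefore interior to every sufficiently large ball. Put $\psi=\int_0^Tp_t^{1-2/d}dt$ and $g=a\nabla\psi$, with $a>0$ small. Adding $g$ changes $\mathcal B$ by $-\frac{ac_d}d\int|\nabla\psi|^2$, which is nonzero when $\psi$ is not constant.

### A.5 The Sinkhorn divergence: proof of Theorem 3

Fix $R$ and put $\sigma=\lfloor d/2\rfloor+3$. The space $H^\sigma$ is an algebra contained in $C^2$. The probability measures form a compact convex subset of $H^{-\sigma}$, whose norm we write as $\|\cdot\|_-$.

*Smoothness.* Consider the equation $a=\mathsf T_\nu\mathsf T_\mu a$ in $H^\sigma/\mathbb R$. Near any pair of probability measures, its right side is a smooth function of $(a,\mu,\nu)\in H^\sigma\times H^{-\sigma}\times H^{-\sigma}$.

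At such a pair, the derivative in $a$ is a compact Markov operator whose kernel with respect to $\mu$ is bounded below. It strictly contracts the oscillation, so the identity minus this operator is invertible on $H^\sigma/\mathbb R$. For probability measures, a solution modulo constants is an exact solution, by comparison of total masses.

By (M6) and the implicit function theorem, $\mathcal S_\epsilon$ is locally the restriction of a smooth function on pairs of unit-mass distributions. By compactness, its derivatives up to order three are bounded on pairs of probability measures.

*The Hessian.* Let $a_\mu=\mathsf T_\mu a_\mu$ be the symmetric potential, which is smooth in $\mu$, and put $\tilde\mu=e^{a_\mu/\epsilon}\mu$. Then $\mu=(\chi*\tilde\mu)\tilde\mu$ and $\|\tilde\mu\|_\chi=1$. Testing (M6) with $(a_\mu,a_\nu)$ gives
$$\mathcal S_\epsilon(\mu,\nu)\ge\tfrac\epsilon2\|\tilde\mu-\tilde\nu\|_\chi^2.\tag{A10}$$
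Thus $\mathcal S_\epsilon$ is nonnegative, and it vanishes on the diagonal.

Since $p_t>0$, small smooth perturbations of mass zero are admissible, and these directions are dense. So the first derivative at $(p_t,p_t)$ vanishes. The second-order Taylor term in the direction $(\xi,\xi')$ has the form $\mathsf g_t(\xi-\xi',\xi-\xi')$. The form $\mathsf g_t$ is nonnegative, bounded on zero-mass elements of $H^{-\sigma}$, and Lipschitz in $t$.

Suppose that $\xi$ is a bounded function of mean zero with $\mathsf g_t(\xi,\xi)=0$. By (A10), the derivative of $\tilde\mu$ at $p_t$ along $\xi$ has zero $\chi$-norm. It therefore vanishes, since all Fourier coefficients of $\chi$ are positive. Differentiating $\mu=(\chi*\tilde\mu)\tilde\mu$ then gives $\xi=0$. Consequently the form
$$\mathcal D^\epsilon(u)=\int_0^T\mathsf g_t(r_t,r_t)\,dt,\qquad r_t=-\nabla\cdot(p_tu_t),$$
has the same zeros as $\mathcal D$. It is at most $C\int_0^T\|u_t\|_{L^2}^2dt$.

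*Expansion.* Expand the first derivative of $\mathcal S_\epsilon$ around $(p_t,p_t)$ and integrate along a segment. For probability measures $\mu$, $\mu+\zeta$ and $\nu$, this gives
$$\mathcal S_\epsilon(\mu+\zeta,\nu)-\mathcal S_\epsilon(\mu,\nu)=\mathsf g_t(\zeta,\zeta)+2\mathsf g_t(\zeta,\mu-\nu)+O\Big(\|\zeta\|_-\big(\|\zeta\|_-+\|\mu-p_t\|_-+\|\nu-p_t\|_-\big)^2\Big).$$

Put $\eta_k=\mu_k-p_{t_k}$ and $y_k=\|\eta_k\|_{H^{1-\sigma}}$. Since $\sigma-1>d/2$, we have $\mathbb Ey_k^2\le C/n$. For a field $b$ bounded in $W^{d+2,\infty}$, Taylor expansion of test functions gives, in $H^{-\sigma}$,
$$(\mathrm{id}+hb)_\#\mu_{k-1}=\mu_{k-1}-h\nabla\cdot(b\,p_{t_{k-1}})+O(hy_{k-1}+h^2).$$
Take $t=t_k$ and $\nu=\mu_k$. Let $\mu$ and $\mu+\zeta$ be the Euler predictions with residuals $0$ and $u$. Up to errors $O(hy_{k-1}+h^2)$, we have $\mu-\nu=\eta_{k-1}-\eta_k$ and $\zeta=hr_{t_k}$. The $k$-th term of $\mathcal D^\epsilon_{h,n}(u)-\mathcal D^\epsilon_{h,n}(0)$ is therefore
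$$h\,\mathsf g_{t_k}(r_{t_k},r_{t_k})+2\mathsf g_{t_k}(r_{t_k},\eta_{k-1}-\eta_k)+O\big((h+y_{k-1}+y_k)^2\big),$$
uniformly for $\|u\|\le R$.

The first terms sum to $\mathcal D^\epsilon(u)+O(h)$. The remainders have total mean $O(h+1/(nh))$. The functional $\mathsf g_t(r_t,\cdot)$ is Lipschitz in $t$, so summation by parts bounds the sum of the middle terms by $C(y_0+y_K+h\sum_ky_k)$. This has mean at most $Cn^{-1/2}\le C(h+1/(nh))$, which proves the estimate.

The proof of Theorem 2(a) used only that $\mathcal D$ is a nonnegative quadratic form, together with its zeros and its $L^2$ bound. It therefore applies to $\mathcal D^\epsilon$. Convergence of the minimizers follows as in Theorem 2(b). ∎

## Appendix B: Matching two samples of the same law

Throughout this appendix $d\ge3$, and $\alpha,\beta$ are independent $n$-samples of a density $p$.

### B.1 The leading cost

**Lemma 3.** *There is a constant $c_d\in(0,\infty)$ with the following property. Let $p$ be (i) a positive $C^1$ density on the torus, (ii) a nondegenerate Gaussian conditioned on a cube, or (iii) a nondegenerate Gaussian. Then*
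$$n^{2/d}\,\mathbb EW_2^2(\alpha,\beta)\to\mathcal C(p):=c_d\int p^{1-2/d}.$$
*Moreover, $\mathbb E\min_\pi\int\min(n^{2/d}|e|^2,r^2)\,d\pi$ has a limit $\mathcal C_r(p)$, which increases to $\mathcal C(p)$ as $r\to\infty$.*

*Proof.* Each of these laws is a Lipschitz image of the standard Gaussian, by A.1 and (M2). So (M1) gives
$$\mathbb EW_2^2(\alpha,p)\le Cn^{-2/d}.\tag{B1}$$
In Steps 1–3, we dilate space by $n^{1/d}$. We write $X,Y$ for the dilated samples, viewed as sets or as counting measures.

*Step 1: truncated costs.* For finite sets $A,B$, define
$$\Gamma_r(A,B)=\min\Big\{\sum_{x\in A'}|\iota(x)-x|^2+r^2|A\setminus A'|\ :\ A'\subset A,\ \iota:A'\to B\text{ injective}\Big\}.$$
Optimal edges have length at most $r$. Adding a point to either set changes $\Gamma_r$ by at most $r^2$. When $|A|=|B|$, $\Gamma_r$ is the optimal cost of a bijection for the cost $\min(|e|^2,r^2)$.

For a partition into cells $Q$, we can join the cellwise matchings, or delete from a global matching the edges between cells. This gives
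$$0\le\sum_Q\Gamma_r(A\cap Q,B\cap Q)-\Gamma_r(A,B)\le r^2\,\#\{x\in A\text{ within }r\text{ of its cell boundary}\}.\tag{B2}$$

Let $\gamma_{r,S}(a)$ be the mean of $S^{-d}\Gamma_r$ for two independent Poisson processes of intensity $a$ in a cube of side $S$. Tile a much larger cube by such cubes and apply (B2). This shows that $\gamma_r(a)=\lim_{S\to\infty}\gamma_{r,S}(a)$ exists, and that
$$|\gamma_{r,S}(a)-\gamma_r(a)|\le2dar^3/S .$$
By scaling, $\gamma_r(a)=a^{1-2/d}\gamma_{ra^{1/d}}(1)$. Define $c_d=\sup_r\gamma_r(1)$. It is positive, because a point has positive probability of having no point of the other process within distance one.

Let $z$ be a continuity point of $p$. On bounded windows around $n^{1/d}z$, the samples converge in total variation to independent Poisson processes of intensity $p(z)$, and their counts have bounded moments. Apply (B2) with cubes of side $S$, let $n\to\infty$, and then let $S\to\infty$. In case (iii), distant cells contribute at most $r^2$ times their probability. We obtain
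$$n^{-1}\mathbb E\Gamma_r(X,Y)\to\mathcal C_r(p)=\int\gamma_r(p(z))\,dz .$$
By monotone convergence, $\mathcal C_r(p)\uparrow\mathcal C(p)$. Since truncation lowers the cost, $\mathcal C(p)\le\liminf n^{2/d}\mathbb EW_2^2(\alpha,\beta)$. In particular, $c_d<\infty$ by (B1). It remains to prove the upper bound.

*Step 2: the truncated matching has little mean flux.* Consider cases (i) and (ii). In case (ii), place the cube in a torus of twice its side, which leaves distances within the cube unchanged. The dilated torus has volume comparable to $n$.

Fix $L\ge r\ge1$, and take an optimal matching for $\Gamma_L(X,Y)$. Let $e_x$ be the displacement of $x$, with $e_x=0$ if $x$ is unmatched. Let $X',Y'$ be the unmatched points, and put $U=|X'|=|Y'|$. Since $\Gamma_{L/2}\le\Gamma_L-\frac34L^2U$, Step 1 gives
$$\lim_{L\to\infty}\limsup_nL^2\,\mathbb EU/n=0.\tag{B3}$$

Put $S=ML$ with $M\ge2$, and let $Q$ be the cube of side $S$ centered at a point $z$ of the dilated torus. Let $N_z=|X\cap Q|$ and $J_z=\sum_{x\in X\cap Q}e_x$. Let $E_z$ be the part of $\Gamma_L$ paid by the points of $X\cap Q$. Subtracting the mean displacement from the matched edges that start in $Q$ gives
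$$E_z\ge\frac{|J_z|^2}{N_z}+\min_{|b|\le L}\Gamma_r(X\cap Q,\,Y-b),\tag{B4}$$
with the convention $0/0=0$.

The minimum in (B4) depends only on a bounded window and is at most $r^2N_z$. As $n\to\infty$, we may thus compute its mean with Poisson processes of the local intensity $a$. For these processes:

- For fixed $b$, the mean of $\Gamma_r(X\cap Q,Y-b)$ is at least $S^d(\gamma_r(a)-Cr^3/S)$, by translation invariance and deletion of the edges leaving $Q$.
- Its variance is at most $Cr^4S^d$, by (M5).
- Moving $b$ by $\delta$ changes it by at most $2r\delta N_z$.

Take a $\delta$-net of $\{|b|\le L\}$ with at most $C(L/\delta)^d$ points. The mean of the largest deviation on the net is at most the square root of the sum of the variances, which is at most $Cr^2S^d(\delta M)^{-d/2}$. With $\delta=M^{-1/2}$, the minimum in (B4) therefore has mean at least $S^d(\gamma_r(a)-C_rM^{-1/2})$.

Since $\int E_z\,dz=S^d\Gamma_L(X,Y)$, integrating (B4) gives
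$$\limsup_n\frac1{nS^d}\,\mathbb E\int\frac{|J_z|^2}{N_z}\,dz\le\mathcal C(p)-\mathcal C_r(p)+C_rM^{-1/2}.\tag{B5}$$

Let $\eta$ be the uniform probability density on the centered cube of side $S$. Define the smoothed flux
$$j(z)=\sum_{x\in X}e_x\int_0^1\eta(z-x-se_x)\,ds .$$
Only points within distance $L$ of $\partial Q$ contribute to $S^dj(z)-J_z$. By Chernoff's bound, outside an event of probability $Ce^{-cL^d}$ there are at most $CS^d/M$ such points, and $N_z\le CS^d$. In that case Cauchy–Schwarz gives
$$|j(z)|^2\le CS^{-d}\Big(\frac{|J_z|^2}{N_z}+\frac1M\sum_{\mathrm{dist}(x,Q)\le L}|e_x|^2\Big).$$
The integral over $z$ of the last sum is at most $(2S)^d\Gamma_L$. Since $|e_x|\le L$, the exceptional event contributes at most $CL^2e^{-c'L^d}$ to $\mathbb E|j(z)|^2$. Now use (B5), and let $L$, then $M$, then $r$ tend to infinity:
$$\lim_{M\to\infty}\limsup_{L\to\infty}\limsup_n\ n^{-1}\,\mathbb E\|j\|_{L^2}^2=0.\tag{B6}$$

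*Step 3: completing the matching.* By construction,
$$(X'-Y')*\eta=(X-Y)*\eta-\nabla\cdot j .$$
At every frequency $\zeta$, we have $\mathbb E|\int e^{i\zeta\cdot x}d(X-Y)|^2\le2n$. For $|\zeta|\le1/S$, use $|\hat\eta|\le1$ and $d\ge3$. For $|\zeta|>1/S$, use Parseval's identity and $\|\eta\|_{L^2}^2=S^{-d}$. Together these give
$$\mathbb E\|(X-Y)*\eta\|_{\dot H^{-1}}^2\le CnS^{2-d}.$$

Fix $\theta\in(0,1)$ and let $\nu=\mathbb EX$. Give each matched edge the weight $1-\theta$, at total cost at most $\Gamma_L$. It remains to transport $(1-\theta)X'+\theta X$ to $(1-\theta)Y'+\theta Y$. We use the triangle inequality and three estimates.

1. Replacing $\theta X$ and $\theta Y$ by $\theta\nu$ has mean cost at most $C\theta n$, by (B1).
2. Replacing $X'$ and $Y'$ by their convolutions with $\eta$ costs at most $CS^2U$.
3. In case (i), the resulting densities are at least $c\theta$. By (M3), transporting one to the other costs at most $C\theta^{-1}\|(X'-Y')*\eta\|_{\dot H^{-1}}^2$.

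In case (ii), apply the last two estimates with $\nu$ replaced by its average over the $2^d$ reflected copies of the cube. This average has density bounded below on the whole torus. Folding the torus onto the cube is 1-Lipschitz, fixes $X'$ and $Y'$, and sends the average to $\nu$. So the same bound holds.

In both cases,
$$\frac{\mathbb EW_2^2(X,Y)}n\le\frac{\mathbb E\Gamma_L}n+C\Big(\theta+\frac{M^2L^2\,\mathbb EU}n+\frac{S^{2-d}}\theta+\frac{\mathbb E\|j\|_{L^2}^2}{\theta n}\Big).$$
Let $n\to\infty$, then $L\to\infty$, then $M\to\infty$, and finally $\theta\to0$. By (B3) and (B6), this proves the upper bound in cases (i) and (ii).

*Step 4: Gaussian tails.* Return to the original scale. Choose a cube $\Lambda_0$ of probability $1-\delta$, with $\delta<1/4$. Split its complement into $2d$ convex sets $\Lambda_1,\dots,\Lambda_{2d}$ of positive probability. Let $p^i$ be $p$ conditioned on $\Lambda_i$, and let $N_i,N_i'$ be the counts of the two samples in $\Lambda_i$. By (M2), the bound (B1) holds for every $p^i$, with a constant independent of $\delta$.

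Put $n_0=\lfloor(1-2\delta)n\rfloor$. Except on an event of exponentially small probability, we have $N_0,N_0'\ge n_0+\delta n/2$ and $N_i,N_i'\ge np(\Lambda_i)/2$ for $i\ge1$. The exceptional event is negligible by Cauchy–Schwarz.

Match optimally the first $n_0$ points of each sample that fall in $\Lambda_0$. By case (ii), this has mean cost at most $(\mathcal C(p)+o(1))n^{-2/d}$. Transport the other points of the first sample, region by region, to
$$\xi=\frac{N_0-n_0}n\,p^0+\sum_{i\ge1}\frac{N_i}n\,p^i ,$$
and those of the second sample to the analogous $\xi'$. This has mean cost at most $C\delta^{1-2/d}n^{-2/d}$.

Both $\xi$ and $\xi'$ are at least $\delta p/2$. By (M3) and the Gaussian Poincaré inequality,
$$W_2^2(\xi,\xi')\le\frac C\delta\int\frac{(\xi-\xi')^2}p=\frac C\delta\sum_i\frac{(N_i-N_i')^2}{n^2\,p(\Lambda_i)} .$$
The right side has mean $O(1/(\delta n))=o(n^{-2/d})$. Letting $n\to\infty$ and then $\delta\to0$ proves case (iii). ∎

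### B.2 First variation of the cost

**Lemma 4.** *Let $p$ be smooth and positive on the torus with $\varphi\in C^3$, or let $p$ be a nondegenerate Gaussian with $\varphi$ quadratic. Suppose that random matchings $\pi_n$ of $\alpha$ to $\beta$ satisfy $n^{2/d}\,\mathbb E\int|e|^2d\pi_n\to\mathcal C(p)$. Then*
$$n^{2/d}\,\mathbb E\int q_\varphi\,d\pi_n\to\frac{c_d}d\int p^{1-2/d}\Delta\varphi .$$

*Proof.* Put $\tilde q(x,e)=e\cdot(\nabla\varphi(x+e)-\nabla\varphi(x))$. Let $V$ be a limit point of the bounded sequence $n^{2/d}\mathbb E\int\tilde q\,d\pi_n$.

For small $|s|$, the map $\Psi=\mathrm{id}+s\nabla\varphi$ is a diffeomorphism, and Lemma 3 applies to $\Psi_\#p$. Applying $\Psi$ to both endpoints of each pair in $\pi_n$ gives a matching of two independent $n$-samples of $\Psi_\#p$. Each pair then costs at most $(1+Cs^2)|e|^2+2s\tilde q$. By Lemma 3 and a change of variables,
$$c_d\int p^{1-2/d}\det(I+s\nabla^2\varphi)^{2/d}=\mathcal C(\Psi_\#p)\le(1+Cs^2)\,\mathcal C(p)+2sV .$$
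This holds for both signs of $s$, with equality at $s=0$. Comparing derivatives at $s=0$ gives $V=\frac{c_d}d\int p^{1-2/d}\Delta\varphi$.

For quadratic $\varphi$ we have $q_\varphi=\tilde q$, and the proof is complete. On the torus, Taylor's formula gives, for every $r>0$,
$$|q_\varphi-\tilde q|\le C\min(|e|^3,|e|^2)\le Crn^{-1/d}|e|^2+C\big(|e|^2-r^2n^{-2/d}\big)_+ .$$
The hypothesis on $\pi_n$ and the truncated limit in Lemma 3 imply
$$\limsup_n\ n^{2/d}\,\mathbb E\int|q_\varphi-\tilde q|\,d\pi_n\le C\big(\mathcal C(p)-\mathcal C_r(p)\big).$$
The right side tends to zero as $r\to\infty$. ∎
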